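# Asymptotic normality of the number of modes of Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law of the number of modes of a density estimate with Gaussian kernel and window $h$, built on $n$ independent observations with a bounded density $s$ on $\mathbb R^d$. For every such density and every bounded sequence of windows, this number is asymptotically normal as soon as its variance grows faster than $(\ln n)^{3d}$. The underlying bound depends on $s$ only through its supremum, and a planar example shows that it needs a logarithmic factor. We then find exact conditions on the window. The total number of modes is asymptotically normal if and only if $n^2h^d\to\infty$, provided that either $nh^d$ is bounded, or $h=o((\ln n)^{-4})$ and $s$ is positive with $|\nabla\ln s|\le C(1+|\ln s|)$, as for Gaussian data. In a bounded convex region where $s$ is positive and $C^2$, with at least one critical point and no degenerate one, the condition is $nh^{d+4}\to0$, provided that $h\to0$ and $nh^d$ is bounded below.

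KEY WORDS: Number of modes, kernel density estimation, crossings, non-linear functionals, divisible statistics, central limit theorem.

## 1 Introduction

Counting the modes of a kernel estimate is a classical way of looking for structure in a sample. Silverman [20] based his test of multimodality on this count, and in several dimensions the modes are the cluster centres of the mean shift algorithm. Many of them are produced by noise, so one would like to know the law of their number.

For integral functionals of the estimate there is a well developed theory. Bickel & Rosenblatt [5] and Csörgő & Horváth [7] obtained central limit theorems by strong approximation, and Beirlant & Mason [2] and Giné, Mason & Zaitsev [10] by Poissonization. Berzin, León & Ortega [4] treated integrals of a locally Lipschitz function of the error, for the density and for its derivatives. They also treated the crossings of the smoothed empirical process, integrated over the level. The number of modes lies where these two problems meet: on the line, it counts the down-crossings of a single level by the derivative of the estimate. It is a discontinuous functional and there is no average over levels to regularize it.

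What is known about it concerns mainly the mean. Expected numbers of modes were computed by Mammen, Marron & Fisher [16], Mammen [15] and, in higher dimensions, Konakov & Mammen [13]; see Biermé & Desolneux [6] for shot noise. Hall & York [11] obtained limit laws for Silverman's test, in dimension one at the scale $h\asymp n^{-1/5}$, where the count stays tight. Geshkovski, Rigollet & Sun [9], motivated by clustering in Transformers, found the order of the mean on the whole line for Gaussian data, and pointed out that their method gives no statement in probability. Central limit theorems are known for zeros and critical points of stationary Gaussian fields [8, 18], and for some geometric functionals of shot noise of fixed intensity [14]. We know of none for the number of modes of a density estimate.

In this work we prove one for the Gaussian kernel, in every dimension and with no smoothness assumption on the density. We then determine exactly for which windows it holds, in the two settings considered by the authors above: the whole space and a bounded region.

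The proof has two parts. The first shows that a sum of bounded local functions of the sample is nearly normal whenever its variance is large, whatever the local numbers of observations.  Results of this form are known for the number of occupied urns [12], and martingale proofs for local functionals are familiar in geometric probability [19]. The second part shows that the critical points of the estimate are unlikely to be nearly degenerate, so that the count is nearly local. For this we borrow the use of stable transversality from Nazarov & Sodin [17] (see also [3]), and that of near-critical values and polynomial approximation from Yomdin [22].

## 2 Description of the Results

Let $X_1,\dots,X_n$ be a sample from a bounded density $s$ on $\mathbb R^d$, let $\varphi(x)=e^{-|x|^2/2}$ and

$$\hat s_n(x)=\frac1{(2\pi)^{d/2}nh^d}\sum_{i=1}^n\varphi\Big(\frac{x-X_i}h\Big).$$

Denote by $M_n$ the number of local maxima of $\hat s_n$ in a region $D$, which is $\mathbb R^d$ or a bounded convex set. For a r.v. $M$ with variance $\sigma^2>0$ put

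$$\Delta(M)=\sup_f\Big|Ef\Big(\frac{M-EM}\sigma\Big)-Ef(N)\Big|,$$

where $N$ is standard Gaussian and $f$ ranges over the $C^3$ functions whose first three derivatives are bounded by 1. By smoothing indicators, the corresponding Kolmogorov distance is at most $C\Delta(M)^{1/4}$. We call $M_n$ asymptotically normal if some affine normalization of it converges in law to $N$.

1.- In section 7 we show, for $D=\mathbb R^d$, all $n\ge2$ and all $h>0$, that

$$\Delta(M_n)\le C\,\frac{[\ln(n+h^d\|s\|_\infty)]^{3d/2}}{\sqrt{\operatorname{Var}M_n}},$$

where $C$ depends only on $d$. A similar bound holds for bounded $D$. In section 11 we give uniformly bounded densities in the plane for which the variance is of order $(\ln n/\ln\ln n)^2$ and $\Delta(M_n)$ does not tend to zero.

2.- Section 9 deals with the total number of modes. Suppose that $nh^d$ is bounded, or that $h(\ln n)^4\to0$ and $s$ satisfies the tail condition H2 below. Then

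$$M_n\text{ is asymptotically normal}\iff n^2h^d\to\infty .$$

This covers Gaussian data throughout the range studied in [9], and in particular at the optimal window.

3.- In section 10 the region is bounded, and $s$ is a positive $C^2$ function there, with at least one critical point and no degenerate one. If $h\to0$ and $nh^d$ is bounded below, then

$$M_n\text{ is asymptotically normal}\iff nh^{d+4}\to0 .$$

In the terminology of [4], normality holds exactly for the sub-optimal windows. The variance then has the order of $\min\{h^{-d},(nh^{d+4})^{-d/2}\}$. We do not identify its leading constant.

## 3 Hypothesis and notation

(H1) The density $s$ is bounded, $n\ge2$, and $D$ is $\mathbb R^d$ or a bounded convex Borel set.

(H2) $s$ is positive and $C^1$ on $\mathbb R^d$, and $|\nabla\ln s|/(1+|\ln s|)$ is bounded.

(H3) $D$ is bounded, open and convex, and $s$ is positive and $C^2$ near $\bar D$. The critical points of $s$ in $\bar D$ are non-degenerate, and at least one lies in $D$.

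H1 is assumed throughout. H2 holds for Gaussian densities, their finite mixtures and Student densities. The letters $C,c$ denote positive constants which may change from line to line. They depend only on $d$ unless we say otherwise.

We rescale by $h$ and write

$$Y_i=X_i/h,\qquad D_h=D/h,\qquad F=\sum_i\varphi(\cdot-Y_i),\qquad \nu(y)=nh^ds(hy).$$

The same notation serves for other systems of independent points, the *intensity* $\nu$ being the sum of their densities. For a Borel set $S$, $F^S$ is the part of $F$ due to the points in $S$. The *trace* of the sample on $S$ is the list $(Y_i)$ with the points outside $S$ replaced by a blank.

Let $R=2\sqrt d+2$, and let $B_z$ be the closed ball $B(z,R)$. It is *occupied* if it contains some $Y_i$. For an entire function $H$ that is real on $\mathbb R^d$, let $\|H\|_z$ be the supremum of $|H|$ on the complex polydisc of centre $z$ and radius $4R$. This norm controls the derivatives of $H$ on $B_z$, and is controlled by any $L^q$ norm on a larger polydisc. Hence

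$$\|\varphi(\cdot-y)\|_z\le Ce^{-|y-z|^2/3},\qquad E\|F^S-EF^S\|_z^2\le C\int_Se^{-2|y-z|^2/3}\nu(y)\,dy.\tag{1}$$

The functions $\chi_z(x)=\prod_k(1-|x_k-z_k|)_+$, $z\in\mathbb Z^d$, form a partition of unity. Let $M_z(H)$ be the sum of $\chi_z(x)$ over the non-degenerate local maxima $x\in D_h$ of $H$. Put $M(H)=\sum_zM_z(H)$ and $M_z=M_z(F)$. Writing $\sigma_{\min}$ for the least singular value, define the *margin*

$$\mu_z(H)=\min\Big\{\inf_{B_z}\max\big(|\nabla H|,\sigma_{\min}(\nabla^2H)\big),\ \inf_{B_z\cap\partial D_h}|\nabla H|\Big\}.$$

Finally, let $a,\lambda\ge1$. A system of independent, identically distributed points is *$(a,\lambda)$-flat at $z$* if

$$|\nu(y)-\lambda|\le a\sqrt\lambda\,e^{|y-z|}\quad\text{for all }y.$$

When $\lambda=1$ we also allow the points to have up to three different laws. For a flat system, (1) shows that $G=\lambda^{-1/2}(F-(2\pi)^{d/2}\lambda)$ satisfies

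$$E\|G\|_z^2\le Ca^2.\tag{2}$$

## 4 Preliminary Results

**Lemma 1** *a) If $m$ is a non-zero finite positive measure with $m(B_z)=0$, then $\varphi*m$ has no local maximum in the support of $\chi_z$.*

*b) Let $\mu=\mu_z(H)>0$ and $\ell=\ln(2+\|H\|_z/\mu)$. Then $H$ has at most $C\ell^d$ critical points in $B(z,\sqrt d+1)$. If $\|\tilde H-H\|_z\le\delta\mu$ with $\delta\le c$, then $|M_z(\tilde H)-M_z(H)|\le C\delta\ell^d$.*

**Proof.** a) The Laplacian of $\varphi*m$ at $x$ is $\int(|x-y|^2-d)\varphi(x-y)\,m(dy)$, which is positive on that support.

b) Suppose that the gradient and the Hessian of a function $K$ have norm at most $\delta\mu$ on $B_z$, with $\delta\le1/4$. At a critical point $x\in B_z$ of $H+tK$, $0\le t\le1$, we have $|\nabla H(x)|<\mu$. So $x\notin\partial D_h$ and $\sigma_{\min}(\nabla^2(H+tK)(x))\ge\mu/2$. By the implicit function theorem, the critical points move with $t$ at speed at most $2\delta$. They do not meet, do not cross $\partial D_h$ and keep their index. Any such path that visits $B(z,\sqrt d+1)$ is defined on all of $[0,1]$.

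By Cauchy's estimates, this applies when $H+K$ is the Taylor polynomial of $H$ at $z$ of a suitable degree $k\le C\ell$. By Bézout's theorem that polynomial has at most $k^d$ non-degenerate critical points, which gives the first assertion. The second follows by taking $K=\tilde H-H$, since $\chi_z$ is Lipschitz. ■

Let $Q_k$, $k\in\mathbb Z^d$, be the cubes of a grid of any mesh, and let $Q_k^j$ be the union of the $Q_l$ with $|l-k|_\infty\le j$. In the next lemma and in section 5, the $Y_i$ are independent with an arbitrary common law $P$.

**Lemma 2** *If $U_k$ is a function of the trace on $Q_k^2$, then $\operatorname{Var}\sum_kU_k\le C\sum_k\operatorname{Var}U_k$.*

**Proof.** Put $p_k=P(Q_k^2)$, so that $\sum p_k=5^d$. The boundedly many terms with $p_k>1/2$ can be set apart. Suppose that $Q_k^2$ and $Q_l^2$ are disjoint and that $n=1$. Subtracting constants, we may assume that $U_k$ and $U_l$ vanish off these sets. Their covariance is then $-EU_k\,EU_l$, and $(EU_k)^2\le2p_k\operatorname{Var}U_k$. So their correlation is at most $2\sqrt{p_kp_l}$ in modulus.

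The same bound holds for every $n$, because the maximal correlation of a family of independent pairs is the largest of the maximal correlations of the pairs (Witsenhausen [21]). Each $Q_k^2$ meets boundedly many others, and the Cauchy-Schwarz inequality finishes the proof. ■

## 5 Normal Approximation of Local Statistics

**Theorem 1** *Let $T=\sum_kg_k$, where $g_k$ is a measurable function of the configuration of sample points in $Q_k^1$, vanishes on the empty configuration and satisfies $|g_k|\le A$. If $\|M-T\|_2\le A$ and $\sigma^2=\operatorname{Var}M>0$, then*

$$\Delta(M)\le CA/\sigma .$$

**Remark:** Nothing is assumed about $P$ or about the expected numbers of points in the cubes. For instance, the theorem applies to the integral over a bounded region of any bounded measurable function of the estimation error, if the kernel has compact support.

**Proof.** Since $\Delta\le2$, we may suppose that $\sigma/A$ is large. Discard the $g_k$ with $P(Q_k^3)>1/2$; there are at most $2\cdot7^d$ of them. The standardized versions of $M$ and of the remaining sum differ by at most $CA/\sigma$ in $L^2$. So we may suppose that these terms are absent and that $M=T$.

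Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$. Let $\psi_i(x)$ be the conditional expectation, given $\mathcal F_{i-1}$, of the change in $T$ when $x$ is added to $\{Y_j:j\ne i\}$. The Doob martingale of $T$ has increments $\xi_i=\psi_i(Y_i)-P\psi_i$, and $|\xi_i|\le CA$. With $c_i=EP\psi_i$, its conditional variance is

$$V=\sum_iP(\psi_i-c_i)^2-\sum_i(P\psi_i-c_i)^2=(I)-(II).$$

We shall prove that

$$E|V-\sigma^2|\le CA\sigma.\tag{3}$$

On $Q_k$, $\psi_i$ coincides with the function $\psi_i^k$ built in the same way from $T_k=\sum_{|l-k|_\infty\le1}g_l$. The function $\psi_i^k$ depends only on the trace on $Q_k^2$ and vanishes off $Q_k^2$. Also, either $T_k\equiv0$ or $P(Q_k^2)\le1/2$. Therefore $\alpha_{ik}=\int_{Q_k}\psi_i^2\,dP$ is at most twice the conditional variance of the $i$-th Doob increment of $T_k$. Since $|T_k|\le3^dA$,

$$E\Big[\sum_{j\ge i}\alpha_{jk}\,\Big|\,\mathcal F_{i-1}\Big]\le\beta,\qquad\beta=2\cdot9^dA^2.\tag{4}$$

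Every non-negative predictable sequence with property (4) satisfies

$$E\Big(\sum_i\alpha_i\Big)^2\le2\sum_iE\Big[\alpha_i\sum_{j\ge i}\alpha_j\Big]\le2\beta\,E\sum_i\alpha_i.\tag{5}$$

Put $Z_k=\sum_i\alpha_{ik}$, so that $EZ_k\le\beta$ and $EZ_k^2\le2\beta^2$. By Lemma 2,

$$E(II)=\sum_i\operatorname{Var}\sum_k\int_{Q_k}\psi_i\,dP\le C\sum_kP(Q_k)\,EZ_k\le CA^2 .$$

Next, $(I)=\sum_kU_k$ with $U_k=\sum_i\int_{Q_k}(\psi_i-c_i)^2dP$. Let $\gamma_k^2=P(Q_k)\sum_ic_i^2$, and note that $|\sqrt{U_k}-\gamma_k|\le\sqrt{Z_k}$. If $\gamma_k^2\le4\beta$, the terms of $U_k$ satisfy (4) with $10\beta$, and (5) gives $EU_k^2\le20\beta EU_k$. If $\gamma_k^2>4\beta$, then $EU_k\ge\gamma_k^2/4$ and

$$\operatorname{Var}U_k\le E(2\gamma_k\sqrt{Z_k}+Z_k)^2\le9\beta\gamma_k^2\le36\beta EU_k .$$

Lemma 2 now gives $\operatorname{Var}(I)\le CA^2E(I)\le CA^2\sigma^2$, and (3) follows.

Normalize so that $\sigma=1$. Let $S_i$ and $V_i$ be the martingale and its conditional variance at time $i$. Let $\tau=\max\{i\le n:V_i\le1\}$, which is a stopping time. Take $N$ independent of the sample and put $u(x,v)=Ef(x+\sqrt{1-v}\,N)$. On $\{i\le\tau\}$, compare $\xi_i$ with a Gaussian increment of the same conditional variance. Taylor's formula gives

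$$\big|E[u(S_i,V_i)-u(S_{i-1},V_{i-1})\mid\mathcal F_{i-1}]\big|\le CA(V_i-V_{i-1}).$$

Thus $|Eu(S_\tau,V_\tau)-Ef(N)|\le CA$. Expanding to second order, both $Ef(S_n)$ and $Eu(S_\tau,V_\tau)$ differ from $Ef(S_\tau)$ by at most $E(V-V_\tau)=E(1-V_\tau)$. Finally $1-V_\tau\le|V-1|+CA^2$, so (3) gives the result. ■

## 6 Non-degeneracy of the Critical Points

**Lemma 3** *For a system which is $(a,\lambda)$-flat at $z$, and all $t>0$,*

$$P\big(B_z\text{ is occupied},\ \mu_z(F)\le t\sqrt\lambda\big)\le Ca^Ct^c .$$

By Lemma 1 a), it follows that all the modes are a.s. non-degenerate, so that $M_n=M(F)$.

**Proof.** We take $z=0$, and we may suppose $t$ small.

*Step 1.* We first move one point at a time, and show that if $\nu(y)\le\kappa e^{|y|}$ with $\kappa\ge1$, then

$$P\big(B_0\text{ is occupied},\ \mu_0(F)\le t\big)\le C\kappa^2t^c.\tag{6}$$

Put $\delta=t^{1/(12d)}$ and $m=t^{-\eta}$, with $\eta>0$ small. Let $F_i=F-\varphi(\cdot-Y_i)$ and $\Omega_i=\{\sum_{j\ne i}e^{-|Y_j|^2/8}\le m\}$. By Markov's inequality, all the $\Omega_i$ occur except with probability $C\kappa/m$. On $B(0,R+1)$ the derivatives of $\varphi(\cdot-y)$ of order at most three are bounded by $Ce^{-|y|^2/4}$. So on $\Omega_i$ those of $F_i$ are bounded by $Cm$.

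Call $y\in B_0$ *bad* if $\mu_0(F_i+\varphi(\cdot-y))\le t$, and call a point $x\in B_0$ where this margin is attained a *witness*. A witness satisfies

$$|\nabla F_i(x)+\nabla\varphi(x-y)|\le t.\tag{7}$$

As there are at most three laws, the suprema of the $n$ densities on any set add up to at most three times the supremum of $\nu$. Since $Y_i$ is independent of $(F_i,\Omega_i)$, it suffices to bound the expected volume of the bad set on $\Omega_i$. We shall use that $\nabla\varphi$ is injective on each of the two sides $\{|u|<1\}$ and $\{|u|>1\}$, and that $\nabla^2\varphi(u)=(uu^\top-I)\varphi(u)$.

*Witnesses with $||x-y|-1|\ge\delta$.* Cover $B_0$ by grid cubes of side $\sqrt t$. Fix a cube $K$ containing such a witness $x$, and let $\Psi$ be the inverse of $\nabla\varphi$ on the side containing $x-y$. It is defined within distance $c\delta^2$ of $\nabla\varphi(x-y)$, where $\|D\Psi\|\le C/\delta$ and $\|D^2\Psi\|\le C/\delta^3$. Since $m\sqrt t=o(\delta^2)$, the map

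$$\Gamma(x')=x'-\Psi(-\nabla F_i(x'))$$

is defined on $K$, and its first two derivatives are bounded by $\Theta=Cm^2\delta^{-3}$. By (7), all the bad points associated with this cube and this side lie within $Ct/\delta$ of $\Gamma(K)$. They form a set of diameter at most $C\Theta\sqrt t$.

By convexity, only $Ct^{-(d-1)/2}$ of the cubes meet $\partial D_h$, and these contribute a volume $C\Theta^d\sqrt t$. In any other cube the Hessian at the witness has $\sigma_{\min}\le t$. Since

$$D\Gamma=D\Psi\,\big[\nabla^2\varphi(\Psi)+\nabla^2F_i\big],$$

we get $\sigma_{\min}(D\Gamma(x))\le Ct/\delta^2$. By Taylor's formula the set then lies in a slab of width $C\Theta t$, and its volume is at most $C\Theta^dt^{(d+1)/2}$. The total over all cubes is again at most $C\Theta^d\sqrt t$.

*Witnesses with $||x-y|-1|<\delta$.* Here (7) gives $\nabla F_i(x)=e^{-1/2}(x-y)+O(\delta)$. Take a net of $B_0$ of mesh $\delta/m$. At the net point $x'$ nearest to $x$,

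$$|y-x'+e^{1/2}\nabla F_i(x')|\le C\delta,\qquad\big||\nabla F_i(x')|-e^{-1/2}\big|\le C\delta.\tag{8}$$

The first condition confines $y$ to a volume $C\delta^d$. If the second holds on $\Omega_i$, then $1/2\le Cm\max_{j\ne i}e^{-|Y_j|^2/8}$. So some $Y_j$ with $j\ne i$ lies in the ball $\{|v|^2\le8\ln(Cm)\}$. On this ball $\nu\le C\kappa m$, and $|\det\nabla^2\varphi(x'-v)|\ge c\sqrt\delta\,m^{-5d}$ outside a shell of volume $C\sqrt\delta$.

Given the other points, the second condition places $\nabla\varphi(x'-Y_j)$ in a shell of volume $C\delta$. By a change of variables, it confines $Y_j$ to a volume $Cm^{5d}\sqrt\delta$. Summing over $j$, its probability on $\Omega_i$ is at most $C\kappa m^{5d+1}\sqrt\delta$. The net has $C(m/\delta)^d$ points.

Altogether, the probability in (6) is at most

$$C\kappa/m+C\kappa\Theta^d\sqrt t+C\kappa^2m^{6d+1}\sqrt\delta ,$$

which proves (6) if $\eta$ is small enough.

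*Step 2.* Suppose that $\lambda\ge C_1a^2$, with $C_1>1$ so large that $\nu\ge\lambda/2$ on the unit ball and $\nu(y)\le2\lambda e^{|y|}$. For $x\in B_0$, the vector $J=(\nabla G(x),\nabla^2G(x))$, whose second component is a symmetric matrix, is a sum of independent vectors. Their absolute third moments add up to at most $C\lambda^{-1/2}$. For a unit vector $\theta$,

$$\operatorname{Var}\langle\theta,J\rangle\ge\frac12\min_\gamma\int_{|y|\le1}\big(q_\theta(x-y)\varphi(x-y)-\gamma\big)^2dy\ge c,$$

by compactness, since $q_\theta$ is a non-zero polynomial. So the Gaussian vector with the mean and covariance of $J$ has a density bounded by $C$. Lindeberg's replacement argument, applied to a smoothed indicator, gives for every Borel set $S$

$$P(J\in S)\le C\operatorname{vol}\{v:\operatorname{dist}(v,S)\le t\}+C\lambda^{-1/2}t^{-3}.$$

Suppose that $\|G\|_0\le m$ and $\mu_0(G)\le t$. Then at some point of a net of mesh $t/m$ we have $|\nabla G|\le Ct$ and $\|\nabla^2G\|\le Cm$. Moreover, either $\sigma_{\min}(\nabla^2G)\le Ct$ there, or the point is one of the $C(m/t)^{d-1}$ that are adjacent to $\partial D_h$. The condition on $\sigma_{\min}$ cuts a length $Ct$ from each line parallel to the identity matrix. With (2) we obtain

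$$P(\mu_0(G)\le t)\le Ca^2m^{-2}+Cm^C\big(t+\lambda^{-1/2}t^{-d-3}\big).$$

Taking for $m$ a small negative power of $t$, this is at most $Ca^2t^c$ when $t\ge t_0=\lambda^{-1/(2d+8)}$.

*Step 3.* With $\kappa=2a\lambda$, (6) bounds the probability in the lemma by $Ca^2\lambda^3t^{c_1}$, for some $c_1>0$. This is enough if $\lambda<C_1a^2$ or $\lambda^3\le t^{-c_1/2}$. Otherwise $t_0\le t^c$, and we apply Step 2 at $\max(t,t_0)$. ■

**Lemma 4** *Suppose that the system is $(a,\lambda)$-flat at $z\in\mathbb Z^d$. Then $\|M_z\|_8\le C\ln^d(2a)$. Let $\tilde F=\varphi*\tilde m$, where the random finite positive measure $\tilde m$ agrees with $\sum_i\delta_{Y_i}$ on $B_z$. If $E\|F-\tilde F\|_z^2\le a^2\lambda e^{-6u}$ with $u\ge1$, then, for a constant $C_0\ge2$,*

$$\big\|M_z-\min(M_z(\tilde F),C_0u^d)\big\|_4\le Ca^Ce^{-cu}.$$

*The truncation can be omitted if $\tilde F$ also comes from a system that is $(a,\lambda)$-flat at $z$.*

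**Proof.** If $B_z$ is not occupied, both counts vanish. By Lemma 3 and (2), except with probability $Ca^Ce^{-cu}$, either this happens or

$$\mu_z(G)\ge e^{-u},\qquad\|G\|_z\le e^u,\qquad\|F-\tilde F\|_z\le\sqrt\lambda\,e^{-2u}.$$

By Lemma 1, the first two inequalities give $M_z\le C_0u^d$. This tail bound yields the bound on $\|M_z\|_8$. For large $u$, the three inequalities give $|M_z-M_z(\tilde F)|\le Cu^de^{-u}$. On the exceptional event, and for bounded $u$, use Hölder's inequality. For the last assertion, apply the result also to the pair $(\tilde F,\tilde F)$. ■

For an integer $r\ge R$ and $S=B(z,r)$, define $F_{z,r}=F^S+EF^{S^c}$. Let $M_{z,r}$ be $M_z(F_{z,r})$ truncated as above with $u=r^2/12$. It depends only on the points in $B(z,r)$, vanishes when $B_z$ is not occupied, and is at most $Cr^{2d}$. By (1) and Lemma 4, with $a$ enlarged by a constant factor,

$$\|M_z-M_{z,r}\|_4\le Ca^Ce^{-cr^2}.\tag{9}$$

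Grouping the indices $z$ in cubes of side $r$, any sum of the $M_{z,r}$ has the form required by Theorem 1, with $A=Cr^{3d}$.

## 7 The Number of Modes for an Arbitrary Density

Let $\Lambda=n+h^d\|s\|_\infty$ if $D=\mathbb R^d$, and $\Lambda=n+h^d\|s\|_\infty+\operatorname{diam}(D)/h$ otherwise.

**Theorem 2** *Under H1, for every $h>0$, $M_n$ is square integrable and*

$$\operatorname{Var}M_n\le C(\ln\Lambda)^{3d/2}(1+EM_n).$$

*If the variance is not zero, then*

$$\Delta(M_n)\le C\,\frac{(\ln\Lambda)^{3d/2}}{\sqrt{\operatorname{Var}M_n}} .$$

**Remark:** For standard Gaussian data on the line and $n^{-1+\epsilon}\le h\le n^{-\epsilon}$, it is shown in [9] that $EM_n\asymp h^{-1}\sqrt{\ln(1/h)}$. The first inequality then gives $M_n/EM_n\to1$ in probability.

**Proof.** The sample is $(\Lambda^2,1)$-flat at every point. Put $W_z=M_z-M_{z,r}$ and $r=\lceil C_2\sqrt{\ln\Lambda}\,\rceil$, with $C_2$ large. At most $Cn$ of the balls $B_z$ are occupied, so

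$$E\Big(\sum_zW_z\Big)^2\le Cn\sum_zEW_z^2.$$

At most $C\Lambda^d$ of the balls meet $\partial D_h$, and for these we use (9).

For the others let $p_z=P(Y_1\in B(z,r))$, and note that $\sum p_z\le Cr^d$. The event that $B(z,r)$ contains two points or more has probability at most $(np_z)^2$. By (9) and the Cauchy-Schwarz inequality, it contributes at most $Cnp_z\Lambda^Ce^{-cr^2}$ to $EW_z^2$.

Outside this event, $W_z=0$ unless $B_z$ contains a point $Y$, which has probability at most $np_z$. In that case $F$ and $F_{z,r}$ are both within $Cne^{-r^2/3}$ of $\varphi(\cdot-Y)$ in the norm $\|\cdot\|_z$. The margin of $\varphi(\cdot-Y)$ is at least $c$, so Lemma 1 gives $|W_z|\le Cne^{-r^2/3}$.

Hence $T=\sum_zM_{z,r}$ satisfies $E(M_n-T)^2\le Cr^d\Lambda^Ce^{-cr^2}\le1$, and Theorem 1 gives the bound on $\Delta$. The blocks $g_k$ of $T$ are non-negative, so Lemma 2 gives $\operatorname{Var}T\le C\sum Eg_k^2\le CA\,ET$. This proves the bound on the variance. ■

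## 8 Lower Bounds for the Variance

**Lemma 5** *For every $\kappa\ge1$ there are positive $L,\lambda_0,n_0,c$, depending only on $\kappa$ and $d$, with the following properties. Let $n\ge n_0$, and let $\mathcal Z$ be a finite set such that the cubes $z+[-L,L]^d$, $z\in\mathcal Z$, are disjoint and lie in $D_h$.*

*a) Suppose that for each $z\in\mathcal Z$ we have $\nu(y)\le\kappa e^{|y-z|}$ for all $y$, and $\nu\ge\gamma>0$ on at least half of each of the balls of radius $1/4$ centred at $z$, $z+e_1$ and $z+3e_1$. Then $\operatorname{Var}M_n\ge c\gamma^2\,\#\mathcal Z$.*

*b) Suppose that for each $z\in\mathcal Z$ there is $\lambda\ge\lambda_0$ with $|\nu(y)-\lambda|\le\kappa\sqrt\lambda\,(1+|y-z|)^2$ for all $y$. Then $\operatorname{Var}M_n\ge c\,\#\mathcal Z$.*

**Proof.** For each cube $b=z+[-L,L]^d$ we construct two laws $P_1,P_2$ for the sample. Their likelihood ratios $\ell_1,\ell_2$ with respect to the true law will be functions of the trace on $b$, and the trace on $b^c$ will have the same law under both. The variables $\ell_2-\ell_1$ of different cubes are then centred and orthogonal. By Bessel's inequality,

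$$\operatorname{Var}M_n\ge\sum_b\frac{(E_2M_n-E_1M_n)^2}{E(\ell_2-\ell_1)^2}.\tag{10}$$

We take for $L$ a large multiple of $\pi$. Constants may now depend on $\kappa$, and on $L$ only where indicated.

a) Let $S_0,S_1,S_2$ be the parts of the three balls where $\nu\ge\gamma$. Under $P_k$, two points with randomly chosen labels are uniform on $S_0$ and on $S_k$, and the others are conditioned to avoid $b$. Since $\int_b\nu\le C(L)$, we have $E\ell_k^2\le\sup\ell_k\le C(L)\gamma^{-2}$ for $n\ge n_0$.

Write $F=F_*+F_0$, where $F_*$ comes from the pair. The three corresponding systems are $(Ce^{|w-z|},1)$-flat at each $w\in\mathbb Z^d$. If $|w-z|\le L/2$, then $M_w(F_0)=0$ and $E_k\|F_0\|_w^2\le Ce^{-cL^2}$. Otherwise $M_w(F_*)=0$ and $\|F_*\|_w\le Ce^{-c|w-z|^2}$. By Lemma 4,

$$E_k|M(F)-M(F_*)-M(F_0)|\le C\sum_we^{C|w-z|-c\max(L,|w-z|)^2}\le\frac14$$

for large $L$. If the two points are at distance $2\delta$, then in suitable coordinates

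$$F_*(x)=2e^{-(|x|^2+\delta^2)/2}\cosh(\delta x_1).\tag{11}$$

This has one mode if $\delta\le1$ and two otherwise. So $M(F_*)=k$ under $P_k$, and $E_2M_n-E_1M_n\ge1/2$. Now apply (10).

b) Put

$$q_1(y)=L^3(y_1-z_1)\mathbf 1_b(y),\qquad q_2(y)=L^3\sum_j\cos(y_j-z_j)\mathbf 1_b(y).$$

Both have integral zero. Choose $\lambda_0$, after $L$, so large that $\lambda/2\le\nu\le2\lambda$ on $b$ and $\sqrt\lambda\,|q_k|\le\lambda/2$. Let $P_k$ be the law of a sample with intensity $\nu+\sqrt\lambda\,q_k$. Then $E\ell_k^2\le\exp(2\int q_k^2)$, and both systems are $(C(L+|w-z|)^4,\lambda)$-flat at $w$.

Call $w\in b$ *inner* if its distance to $\partial b$ is at least $\ln L$. By (1), at such a point we have, under $P_1$ and $P_2$ respectively,

$$G(x)=(2\pi)^{d/2}L^3(x_1-z_1)+H(x),\qquad G(x)=(2\pi)^{d/2}e^{-1/2}L^3\sum_j\cos(x_j-z_j)+H(x),$$

where $E_k\|H\|_w^2\le CL^4$.

Under $P_2$, let $w$ be an inner point of $z+2\pi\mathbb Z^d$. With probability at least $1/2$, $G(w)$ exceeds all the values of $G$ on the unit sphere around $w$. So the expected number of modes in $b$ is at least $cL^d$.

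Under $P_1$, an inner ball $B_w$ contains a critical point with probability at most $CL^{-2}$. By Lemma 4, $E_1M_w\le CL^{-1}\ln^dL$. Each of the $CL^{d-1}\ln L$ lattice points within $\ln L$ of $\partial b$ has $E_1M_w\le C\ln^dL$.

Finally, let $\rho=\operatorname{dist}(w,b)\ge\ln L$, and couple the two samples so that their traces on $b^c$ agree. By (1), the difference of the two fields has mean square norm at $w$ at most $C\lambda L^Ce^{-\rho^2/2}$. Lemma 4 gives $|E_2M_w-E_1M_w|\le C(L+\rho)^Ce^{-c\rho^2}$. The sum of these terms tends to zero as $L\to\infty$. Thus

$$E_2M_n-E_1M_n\ge cL^d-CL^{d-1}\ln^{d+1}L\ge1$$

for large $L$, and (10) applies. ■

## 9 The Total Number of Modes

**Theorem 3** *Assume H1 with $D=\mathbb R^d$. Suppose that either*

*a) $nh^d$ is bounded, or*

*b) H2 holds and $h(\ln n)^4\to0$.*

*Then $M_n$ is asymptotically normal if and only if $n^2h^d\to\infty$. More precisely, if $n^2h^d/(\ln n)^{3d}\to\infty$, then $\Delta(M_n)\to0$. If $n^2h^d\le(\ln n)^{4d}$, then $n-M_n$ is within $o(1)$ in total variation of a Poisson variable whose mean is asymptotic to $2^{d-1}\operatorname{vol}(B(0,1))\,n^2h^d\int s^2$.*

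**Proof.** Constants may depend on $s$ and on the bound in a).

Suppose that $nh^d$ is bounded. Choose $\epsilon>0$ such that $S=\{s\ge\epsilon\}$ has positive volume. By Lebesgue's density theorem, for small $h$ the hypothesis of Lemma 5 a) holds at $z=x/h$, with $\gamma=\epsilon nh^d$, for a set of $x$ of volume at least $\operatorname{vol}(S)/2$. From it we can select $ch^{-d}$ centres with disjoint cubes. Hence $\operatorname{Var}M_n\ge cn^2h^d$.

In case b) the same bound holds if $nh^d\|s\|_\infty\le2$. Otherwise there is $x_n$ with $nh^ds(x_n)=1$. By H2, the function $\max(\ln s,-\ln(3n))$ is Lipschitz with constant $C\ln n$. So $1/2\le nh^ds\le2$ on $B(x_n,c/\ln n)$, and $\nu(y)\le2e^{|y-z|}$ whenever $hz$ is in this ball. Lemma 5 a) gives $\operatorname{Var}M_n\ge c(h\ln n)^{-d}$, which grows faster than $(\ln n)^{3d}$. Together with Theorem 2, these bounds prove the assertion about $\Delta(M_n)$.

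Now suppose that $n^2h^d\le(\ln n)^{4d}$, and let $r=C_3\sqrt{\ln n}$. Except with probability $Cn^3(rh)^{2d}+Cnh^d\to0$, no $Y_i$ has two other points within distance $2r$, and no distance $|Y_i-Y_j|$ is within $1/n$ of 2. The sample then splits into single points and pairs, more than $2r$ apart.

Let $F_*$ be the field of the group that meets an occupied ball $B_z$. Then $\mu_z(F_*)\ge n^{-C}$, with $C$ independent of $C_3$. This is clear for a single point, and for a pair with $\delta$ large in (11). For bounded $\delta\ge0$, the analytic function $|\nabla F_*|^2+(\det\nabla^2F_*)^2$ of $(\delta,x)$ vanishes only at $(1,0)$. By Łojasiewicz's inequality, it is at least $c|\delta-1|^C$ on compact sets.

Since $\|F-F_*\|_z\le Cne^{-r^2/3}$, Lemma 1 gives $|M_z-M_z(F_*)|\le n^{-2}$ if $C_3$ is large. Summing over the occupied balls, and using that the totals are integers, we get $M_n=n-\Pi$. Here $\Pi$ is the number of pairs with $|X_i-X_j|\le2h$.

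Write $\Pi=\sum I_e$ as a sum of indicators over pairs $e$. By the Chen-Stein theorem [1], its total variation distance to the Poisson law with the same mean is at most

$$2\sum_{e\cap e'\ne\emptyset}EI_e\,EI_{e'}+2\sum_{|e\cap e'|=1}EI_eI_{e'}\le Cn^3h^{2d}\to0.$$

The density of $X_1-X_2$ is continuous and equals $\int s^2$ at the origin, which gives the asymptotics of $E\Pi$.

The two ranges together give sufficiency. If $n^2h^d$ is bounded along a subsequence, then along it $n-M_n$ is tight and integer valued. So $M_n$ has an atom of mass bounded below, and it is not asymptotically normal. ■

## 10 Modes in a Bounded Region

**Theorem 4** *Assume H1 and H3, $h\to0$ and $\liminf nh^d>0$. Then $M_n$ is asymptotically normal if and only if $nh^{d+4}\to0$. In that case put $v_n=\min\{h^{-d},(nh^{d+4})^{-d/2}\}$. For large $n$,*

$$cv_n\le\operatorname{Var}M_n\le Cv_n,\qquad\Delta(M_n)\le C\,\frac{(\ln v_n)^{3d/2}}{\sqrt{v_n}},$$

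*with constants depending on $s$, $D$ and the lower bound for $nh^d$.*

**Proof.** Only points $z$ within $\sqrt d$ of $D_h$ matter. Let $h\rho_z$ be the distance from $hz$ to the critical points of $s$ in $\bar D$, so that $|\nabla s(hz)|\asymp h\rho_z$. Put

$$\omega=\sqrt{nh^{d+4}},\qquad\lambda_z=\max(1,\nu(z))\asymp nh^d,\qquad a_z=1+\omega(1+\rho_z).$$

As $s$ is bounded, the expansion

$$\nu(y)=\nu(z)+nh^{d+1}\nabla s(hz)\cdot(y-z)+O(nh^{d+2}|y-z|^2)$$

holds for all $y$. It gives

$$|\nu(y)-\lambda_z|\le Ca_z\sqrt{\lambda_z}\,(1+|y-z|)^2.\tag{12}$$

It also gives $|E\nabla F|\ge c\,\omega\rho_z\sqrt{\lambda_z}$ on $B_z$ when $\rho_z\ge C_4$, for a large constant $C_4$. By Rosenthal's inequality, $E\|F-EF\|_z^q\le C_q\lambda_z^{q/2}$ for every $q\ge2$. Therefore

$$P(M_z>0)\le C_q(\omega\rho_z)^{-q}\quad\text{if }\rho_z\ge C_4.\tag{13}$$

If $\omega$ is bounded, then (12), (13) and Lemma 4 give

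$$\|M_z\|_2\le Ca_z^{-d-2},\qquad\text{while}\qquad\sum_za_z^{-d-1}\le Cv_n.\tag{14}$$

*Sub-optimal windows.* Suppose that $\omega\to0$. For a small $\eta>0$, let $M'_{z,r}=M_{z,r}$ if $a_z\le e^{\eta r^2}$ and $M'_{z,r}=0$ otherwise. Put $T_r=\sum_zM'_{z,r}$. By (9) and (14),

$$\|M_z-M'_{z,r}\|_2\le Ca_z^{-d-1}e^{-cr^2},\qquad\|M_n-T_r\|_2\le Cv_ne^{-cr^2}.$$

Grouping in cubes of side $r+1$, Lemma 2 gives $\operatorname{Var}(T_{r+1}-T_r)\le Cr^de^{-cr^2}v_n$. In the same way $\operatorname{Var}T_{\lceil R\rceil}\le Cv_n$. Adding standard deviations, we get $\operatorname{Var}M_n\le Cv_n$.

Let $x_0\in D$ be a critical point. We have $a_z\le3$ for $|z-x_0/h|\le c\,v_n^{1/d}$. If $nh^d$ exceeds a suitable constant, (12) allows us to apply Lemma 5 b) to $cv_n$ centres in this ball. If it does not, Lemma 5 a) applies to $ch^{-d}$ centres, with $\gamma\ge c$. In both cases $\operatorname{Var}M_n\ge cv_n$. Theorem 1, applied to $T_r$ with $r=\lceil C\sqrt{\ln v_n}\,\rceil$, gives the bound on $\Delta(M_n)$.

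*Optimal and super-optimal windows.* Suppose that $\omega\to\omega_0\in(0,\infty]$ along a subsequence. As in Theorem 3, it is enough to show that $M_n$ is tight. If $\omega_0$ is finite, $EM_n$ is bounded by (14).

If $\omega_0=\infty$, then by (13), with probability tending to one, every mode of $F$ in $D_h$ is within a fixed distance of some $x_0/h$, where $x_0\in\bar D$ is critical for $s$. On a ball of fixed radius around $x_0/h$, Taylor's formula and (1) give

$$(nh^{d+2})^{-1}\nabla^2F\to(2\pi)^{d/2}\nabla^2s(x_0)$$

uniformly, in probability. The limit is invertible, so $\nabla F$ is injective on the ball with probability tending to one. Each of these balls then contains at most one mode. ■

## 11 The Logarithmic Factor

We do not know the best power of the logarithm in the bound of Theorem 2 for $\Delta(M_n)$. The following example shows that the logarithm cannot be removed.

**Theorem 5** *Let $d=2$, $h=1$ and $D=\mathbb R^2$. There are uniformly bounded densities $s_k$ and sample sizes $n=n_k\to\infty$ such that $\operatorname{Var}M_n\asymp(\ln n/\ln\ln n)^2$ and $\liminf\Delta(M_n)>0$.*

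**Proof.** Let $Y$ have the uniform density $s_0$ on a thin annulus $2\le|y|\le2+\eta$. In polar coordinates $(r,\theta)$ put $s_k=s_0(1+\cos k\theta)$. In terms of the modified Bessel functions,

$$\varphi*s_k=f_0(r)+f_k(r)\cos k\theta,\qquad f_k(r)=E\big[e^{-(r^2+|Y|^2)/2}I_k(r|Y|)\big].$$

The ratio $I_1(x)/(xI_0(x))$ decreases from $1/2$ to 0, with negative derivative for $x>0$. So for $\eta=0$, and hence for small $\eta$, we have $f_0''(0)>0$, and $f_0$ has just one critical point $r_0$ in $(0,3]$, where $f_0''(r_0)<0$. All modes of $F$ lie in the convex hull of the sample, and so in $\{r<3\}$.

By the power series of $I_k$, $f_k(r)=\epsilon_k(r/r_0)^kj_k(r^2)$. Here $j_k(r_0^2)=1$, each derivative of $j_k$ is bounded on $[0,9]$ uniformly in $k$, and $\ln(1/\epsilon_k)\sim k\ln k$. Take $n=\lfloor(k\epsilon_k)^{-2}\rfloor$, so that $k\asymp\ln n/\ln\ln n$. By Lindeberg's theorem and (1), $Z_n=\sqrt n\,(F/n-\varphi*s_k)$ converges in law, in $C^4$ on the disc, to a centred Gaussian field $Z$ with the covariance of $\varphi(\cdot-Y)$.

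With probability tending to one, $F/n$ is within $k^{-10}$ of $f_0$ in $C^4$. The equation $\partial_rF=0$ then defines a curve $r(\theta)=r_0+O(k^{-10})$ in $C^3$. The modes of $F$ correspond to the local maxima of $g(\theta)=F(r(\theta),\theta)/n$. Moreover

$$g'(\theta)=k\epsilon_k\,[-\sin k\theta+\zeta_n(\theta)],$$

where $\zeta_n$ converges in law in $C^2$ to the non-zero Gaussian process $\partial_\theta Z(r_0,\cdot)$. So, with probability tending to one, $g$ has exactly $k$ arcs of concavity, asymptotically equally spaced, and each contains at most one maximum.

If $\sup|\zeta_n|<1$, then $M_n=k$. If $\zeta_n>1$ on a fixed arc, then $M_n\le(1-c)k$. For a short enough arc, both events have probability bounded below. Hence $\operatorname{Var}M_n\ge ck^2$, and the atom at $k$ keeps $\Delta(M_n)$ away from zero.

For the upper bound, Rosenthal's inequality shows that all moments of the $C^4$ norm of $Z_n$ are bounded. So $P(M_n>k)$ tends to zero faster than any power of $k$. Lemma 4 gives $\|M_n\|_8\le C\ln^2n$, and therefore $EM_n^2\le Ck^2$. ■
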